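# Complete Identification in Causal Models with Shared Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of causal identification gives every variable a mechanism of its own. In practice one mechanism is often used many times: by the members of a family, the objects in a scene, or the steps of a process. Sharing makes new queries identifiable, and the known criteria cease to be complete. We solve the identification problem in this setting. The data are the positive distributions of finitely many networks assembled from a common stock of unknown mechanisms and hidden causes. The query is any conditional probability in another such network. We give a graphical criterion and an algorithm, and prove them complete whenever the finite domains exceed an explicit size. The classical problems for effects, surrogate experiments, transport and counterfactuals are special cases. As an application, we characterize the causal effects identifiable from observations on families. Whether some family size suffices can be decided in polynomial time, while deciding whether three members suffice is NP-complete.

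**Keywords:** causality, identification, shared mechanisms, counterfactuals, relational models

## 1. Introduction

Causal knowledge is useful because it can be reused. What we learn about the effect of diet on one person is meant to apply to her brother, and to herself next year. This assumption can also decide whether an effect can be learned at all.

Suppose exercise $X$ affects blood pressure $Y$. A hidden personal trait influences both exercise and cholesterol $Z$, and the hidden diet of the household influences both $Y$ and $Z$. The diagram $X\to Y$, $X\leftrightarrow Z$, $Y\leftrightarrow Z$ contains a hedge, so $P(y,z\mid do(x))$ cannot be computed from observations on individuals. If we observe two members of each household, however, then

$$P(y,z\mid do(x))=P(Y^1=y,\;Z^2=z\mid X^1=x). \tag{1}$$

The second member's cholesterol can stand in for the first member's, since it is produced by the same mechanism from the same diet, and it is not confounded with $X^1$. The diagram of the whole household still contains the hedge, so the standard algorithm does not find (1).

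Without sharing, identification is well understood. Building on Tian and Pearl (2002), Shpitser and Pearl (2008) gave complete algorithms for computing effects from observations and counterfactuals from experiments; for effects, see also Huang and Valtorta (2006). Later work treated arbitrary surrogate experiments (Lee et al., 2019; Kivva et al., 2022), several populations (Bareinboim and Pearl, 2014), and nested counterfactuals (Correa et al., 2021). In these problems a mechanism occurs at most once in each data distribution.

Much less is known when mechanisms recur within the data. Ejaz and Bareinboim (2026) pose the problem for relational models. They obtain sufficient conditions, a necessary condition for queries about a single object, and a numerical procedure for models with no confounding between objects. Rabel and Runge (2026) give a sound strategy that extracts pieces of a model from data and glues them together, and they leave its general completeness as conjectures. Both frameworks allow features that ours does not, such as known aggregators or hidden intermediate variables. Wolfe et al. (2019) give sufficient conditions for computing marginals of a network of copied mechanisms from the original distribution. Weinstein and Blei (2024) study groups with infinitely many members. Jahn et al. (2025) study time series whose graph repeats but whose functions need not.

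Our starting point is a remark of Shpitser and Pearl (2008): a counterfactual graph is a causal diagram in which some nodes have the same function. We allow diagrams of this kind both as data and as queries, with arbitrary wiring and arbitrary sharing of hidden causes. We show that a probability is identifiable exactly when, after a simple reduction, each of its c-components is a substitution instance of a hedge-free set somewhere in the data. A conditional probability requires one more step, the cancellation of isomorphic parts.

Sufficiency follows from familiar ideas, and the main contribution is necessity. The classical counterexamples give each node a specially chosen parity function, which sharing forbids. We show instead that all network probabilities lie in one polynomial ring, and that its generators can be chosen so that the data reveal some of them and leave the others free to vary.

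Section 2 sets up the problem. Section 3 gives the algorithm and the completeness theorem, and Section 4 applies them to families. Section 5 states what remains open. The longer proofs are in the appendix.

## 2. Notation and Definitions

We fix finitely many *sorts* of observable quantities, with disjoint finite domains, and finitely many *types* of hidden causes. We also fix finitely many *mechanism symbols*. Each symbol has a list of input sorts, a nonempty list of hidden types, and an output sort. Disjoint groups of like arguments may be declared interchangeable, as when an object responds to the multiset of its neighbors' states. Argument lists are then always read up to permutations within these groups.

**Definition 1 (model)** *A model assigns a probability space to each type. To each symbol it assigns a measurable function of the corresponding arguments, symmetric in those declared interchangeable.*

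An *equation* has the form $f(t_1,\dots,t_k;\,U_1,\dots,U_l)=t_0$. The *inputs* $t_1,\dots,t_k$ and the *output* $t_0$ are variables or values of the appropriate sorts. The $U_j$ are names of hidden causes of the appropriate types, and we call them *sources*. Distinct sources are drawn independently, each from the space of its type.

**Definition 2 (network)** *A network $N$ is a finite set of equations in which every variable is the output of exactly one equation, and whose diagram has no directed cycle. The diagram has an arrow $V\to W$ if $V$ is an input of the equation for $W$. It has an arc $V\leftrightarrow W$ if the two equations have a source in common.*

Every model induces a distribution $P^N(\mathbf v)$ on the variables of $N$. Networks cover the usual objects of causal analysis:

- An ordinary causal diagram is a network in which no symbol, sort or type is used for two different variables or sources.
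- The action $do(x)$ deletes the equation for $X$ and writes $x$ for $X$ elsewhere. An experiment at all levels of $X$ gives $X$ a new symbol and a new source, representing the randomizer.
- Two populations are networks that use the same symbols where their mechanisms agree.
- A counterfactual, nested or not, is an event in a network of several worlds that share all sources.
- Families, panels, finite stretches of time-homogeneous processes and systems of interacting objects repeat symbols and share some sources.

As usual, we require the data to be positive. Call a network *regular* if distinct variables have distinct left-hand sides under every substitution of values. This holds, for instance, if no symbol is repeated, or if each variable has a source of its own. When domains have at least two values, only regular networks can have positive distributions: if two left-hand sides coincide, the later variable cannot differ from the earlier one.

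**Definition 3 (identifiability)** *Let $\mathcal D$ be a finite set of regular networks. Let $K$ be any network, and let $\gamma,\delta$ be conjunctions of value assignments to its variables. Consider the models in which $P^K(\delta)>0$ and $P^N$ is positive for all $N\in\mathcal D$. The query $P^K(\gamma\mid\delta)$ is identifiable from $\mathcal D$ if any two such models that agree on every $P^N$ agree on the query.*

A value is *named* if it is written in $\mathcal D$, $K$, $\gamma$ or $\delta$, and is *spare* otherwise. The *size* of a set of equations is its total number of input and output positions. Let $L$ be the largest size of a network in $\mathcal D\cup\{K\}$. The domains are *ample* if every sort has at least $L+5$ spare values.

Our criterion needs a condition of this kind even without sharing. For example, when $X$ is binary we always have $P(y_x,x')=P_x(y)-P(x,y)$, and this identity is lost once $X$ has a third value. We say a query is identifiable *with unrestricted domains* if it is identifiable for all finite domains that contain the named values.

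**Definition 4 (pattern)** *A pattern $p$ is a finite set of equations without variables. Its left-hand sides are its cells, and it is consistent if no cell has two outputs. We write $\langle p\rangle$ for the probability that all its equations hold, viewed as a function of the model. Two patterns are isomorphic if they differ by a one-to-one renaming of sources.*

Isomorphic patterns have the same probability, and inconsistent patterns have probability zero. We will use two further identities:

$$\langle p\cup q\rangle=\langle p\rangle\langle q\rangle\quad\text{if $p$ and $q$ have no source in common,} \tag{2}$$

$$\sum_a\langle p\cup\{c=a\}\rangle=\langle p\rangle\quad\text{for any cell $c$.} \tag{3}$$

The *c-components* of a set of equations are its classes under the equivalence generated by having a common source. The set is *connected* if it has exactly one c-component. We apply these terms to variables through their equations.

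For a set $S$ of variables of $N$, let $N[S,\mathbf v]$ be the pattern obtained by substituting $\mathbf v$ in the equations of $S$. Then $Q^N[S](\mathbf v)=\langle N[S,\mathbf v]\rangle$ is the c-factor of Tian and Pearl (2002). By (2), $P^N$ is the product of the c-factors of the c-components of $N$.

**Definition 5 (hedge, intrinsic set)** *Let $S$ be a connected set of variables of $N$. A hedge for $S$ is a connected set $T\supsetneq S$ such that every member of $T\setminus S$ has a child in $T$. If there is none, $S$ is intrinsic.*

This is the hedge of Shpitser and Pearl (2008), stated for vertex sets. The term "intrinsic" follows Richardson et al. (2023). The next facts are known, and the appendix includes a short proof.

**Lemma 6** *In any network $N$:*

*(a) The c-components of $N$ are intrinsic. If $S$ is intrinsic and $W\in S$ has no child in $S$, the c-components of $S\setminus\{W\}$ are intrinsic.*

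*(b) In polynomial time one can find a hedge for a connected set or certify that it is intrinsic.*

*(c) If $S$ is intrinsic and $P^N$ is positive, $Q^N[S]$ is given by an explicit rational expression in $P^N$.*

## 3. Identification with Shared Mechanisms

We first put the query in a form that has no duplicated or irrelevant equations.

**Definition 7 (reduced system)** *A system $E$ is a finite set of equations in which every variable is the output of exactly one equation. Its value is*

$$[E]=\sum_{\mathbf z}\langle E(\mathbf z)\rangle,$$

*where $\mathbf z$ ranges over assignments to its variables. It is reduced if its left-hand sides are distinct and every variable occurs as an input. Its blocks are its classes under the equivalence generated by having a common source or a common variable.*

The value of a system is the product of the values of its blocks. Two blocks are *isomorphic* if they differ by a one-to-one renaming of sources and variables, in which case their values are equal. Any union of blocks of a reduced system is reduced.

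The procedure **reduce** in Figure 1 extends **make-cg** of Shpitser and Pearl (2008) to all networks. Its second line is congruence closure (Nelson and Oppen, 1980).

> function **reduce**$(K,\gamma)$
> INPUT: a network $K$ and a conjunction $\gamma$.
> OUTPUT: a reduced system, or **INCONSISTENT**.
>
> 1. If $\gamma$ gives a variable two values, return **INCONSISTENT**. Otherwise let $E$ be $K$ with the values in $\gamma$ substituted.
> 2. While $E$ contains distinct equations $c=s$ and $c=t$: if $s$ and $t$ are both values, return **INCONSISTENT**. Otherwise one of them, say $t$, is a variable; replace $t$ by $s$ throughout.
> 3. While some variable is not an input of any equation, delete the equation of which it is the output.
> 4. Return $E$.

*Figure 1: Reducing an event.*

**Lemma 8** *If **reduce** returns **INCONSISTENT**, then $P^K(\gamma)=0$. Otherwise it returns a reduced system $E$ with $[E]=P^K(\gamma)$. It runs in polynomial time.*

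**Proof** For each state of the sources, exactly one assignment solves $K$. Hence $[E]=P^K(\gamma)$ after line 1. In line 2, only assignments with $s=t$ contribute to $[E]$. The substitution merges the two equations, so $E$ remains a system with the same value. Line 3 preserves the value by (3). Every step removes a variable. ∎

We next say when a c-component of the query can be found in the data.

**Definition 9 (cover)** *Let $C$ be a c-component of a reduced system. A cover of $C$ consists of a network $N\in\mathcal D$, an intrinsic set $S$ of $N$, and a substitution $\sigma$ that turns the equations of $S$ into exactly those of $C$. The substitution renames sources one-to-one, leaves values unchanged, and replaces each variable by a variable or value of the same sort.*

A cover must reproduce the sharing of sources exactly. It need not preserve arrows, and it may send several variables to the same one. Figure 2 gives the resulting algorithm.

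> function **IDS**$(\mathcal D,K,\gamma,\delta)$
> INPUT: regular data networks $\mathcal D$ and a query $P^K(\gamma\mid\delta)$.
> OUTPUT: an expression in the data, **UNDEFINED**, or **FAIL**.
>
> 1. Let $E_0=$ **reduce**$(K,\delta)$. If it is **INCONSISTENT**, return **UNDEFINED**.
> 2. Let $E_1=$ **reduce**$(K,\gamma\wedge\delta)$. If it is **INCONSISTENT**, return $0$.
> 3. While a block of $E_1$ is isomorphic to a block of $E_0$, delete both.
> 4. For each c-component $C$ of $E_0$ or of $E_1$, search for a cover $(N_C,S_C,\sigma_C)$. If some $C$ has none, return **FAIL**.
> 5. Return $A_1/A_0$, where $A_i=\sum_{\mathbf z}\prod_C Q^{N_C}[S_C](\mathbf z\circ\sigma_C)$. The sum is over assignments to the variables of $E_i$, and the product is over its c-components.

*Figure 2: Identification with shared mechanisms.*

Lines 1 and 2 write the query as a ratio. Line 3 cancels common factors, whether or not they are identifiable. Line 4 locates the remaining pieces in the data, and line 5 assembles them.

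In our opening example, the query reduces to the equations for $Y$ and $Z$. They form one c-component, joined only by the diet. The set $\{Y^1,Z^1\}$ has the right equations, but it has a hedge. The set $\{Y^1,Z^2\}$ also has the right equations, and it is intrinsic. Its c-factor is (1).

For a cover that changes arrows, suppose two partners each choose a treatment for the other. The data network consists of $g(;U^i)=X^i$ and $f(X^{3-i};U^i)=Y^i$ for $i=1,2$. We ask what would happen if the same choices were applied to the choosers. The reduced query is $\{g(;U)=X,\ f(X;U)=y\}$. It is covered by $\{X^1,Y^1\}$, with both $X^1$ and $X^2$ sent to $X$. The answer is $\sum_xP(X^1=x,Y^1=y\mid X^2=x)$.

Line 3 must compare blocks up to isomorphism. Take two independent individuals governed by the bow graph $X\to Y$, $X\leftrightarrow Y$. Then

$$P(X^1=x,\;Y^2_x=y\mid Y^1_x=y)=P(x,y),$$

because an unidentifiable factor belonging to one individual cancels the same factor belonging to the other.

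**Theorem 10 (soundness)** *For any finite domains, an expression returned by **IDS** equals the query in every model considered in Definition 3. If **IDS** returns **UNDEFINED**, then $P^K(\delta)=0$ in all models.*

**Proof** Lemma 8 justifies lines 1 and 2. If $P^K(\delta)>0$, every block of $E_0$ has positive value, which justifies line 3. By (2), $\langle E_i(\mathbf z)\rangle=\prod_C\langle C(\mathbf z)\rangle$. Each $C(\mathbf z)$ is isomorphic to $N_C[S_C,\mathbf z\circ\sigma_C]$, whose probability is available by Lemma 6(c). ∎

Our main result is the converse.

**Theorem 11 (completeness)** *If the domains are ample and **IDS** fails, the query is not identifiable from $\mathcal D$. In particular, with ample or unrestricted domains, $P^K(\gamma)$ is identifiable if and only if **reduce**$(K,\gamma)$ is inconsistent or each of its c-components has a cover.*

When $\delta$ is empty, less room is needed. It suffices that each sort have more spare values than any one network in $\mathcal D\cup\{K\}$ has variables of that sort.

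The classical criteria can be read off from the theorem. For an effect in an ordinary diagram, a c-component can be covered only by itself, and we obtain the hedge criterion. With several experiments or populations, it must be intrinsic in one that retains its mechanisms. For a counterfactual and the set of all experiments, a c-component is covered exactly when each variable of the diagram is represented by the same term throughout it. This is the absence of conflicts that **ID\*** is designed to test.

The proof describes all identifiable rational quantities at once. Let $R$ be the real algebra of functions on models generated by the pattern probabilities. Call a pattern *measured* if it is isomorphic to $N[S,\mathbf v]$ for some $N\in\mathcal D$, intrinsic $S$, and $\mathbf v$. Let $R_{\mathcal D}$ be the subalgebra generated by the probabilities of measured patterns. It contains every entry of every data distribution, and all its members can be computed from positive data.

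**Theorem 12 (coordinates)** *With ample domains, $R$ is a polynomial ring in a set of algebraically independent pattern probabilities, and $R_{\mathcal D}$ is generated by a finite subset of them.*

The independence argument adapts the one for densities of connected graphs (Erdős et al., 1979). For one diagram without sharing, the generators of $R_{\mathcal D}$ are essentially the nested Markov parameters, whose independence is due to Evans (2018).

A *frame* is a choice of finite state spaces and functions, with the probabilities of the states left open. One frame *extends* another if it adds states and leaves the functions unchanged on the old ones.

**Theorem 13 (rational queries)** *Let the domains be ample. Let $g,h\in R$ with $h\ne0$, and let $g'/h'$ be $g/h$ in lowest terms. Among models with positive data and $h\neq0$, the quantity $g/h$ is identifiable if and only if $g',h'\in R_{\mathcal D}$.*

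*If it is not identifiable, there is a frame with the following property. In every extension of it, at almost every choice of state probabilities, arbitrarily small changes of those probabilities alter $g/h$ and leave all data distributions exactly the same.*

Failure is therefore typical of models with sufficiently rich hidden causes, and it persists in those models even if all functions are known.

**Proof outline for Theorem 11** Give the variables of a reduced system distinct spare values. The resulting monomial cannot cancel, so the value of the system lies in $R_{\mathcal D}$ only if all its c-components have covers. The value of a block is an irreducible polynomial that determines the block. Hence line 3 leaves the query in lowest terms, and Theorem 13 applies. The appendix gives full proofs of all three theorems. ∎

## 4. Identification from Families

We now determine how far the device behind (1) can be taken. Domains are unrestricted throughout this section.

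Let $G$ be an ordinary causal diagram in which every variable has a noise source of its own. Each confounder is marked *common* or *personal*, and noise is personal. The *family network* $G^k$ consists of $k$ copies of $G$, called members, which use the same symbols and share exactly the common sources. It is regular. We write $V^a$ for the copy of $V$ in member $a$.

The query is an effect $P(\mathbf y\mid do(\mathbf x))$ for one individual. Its reduced system consists of the equations of the ancestors of $\mathbf Y$ in $G\setminus\mathbf X$, including $\mathbf Y$ itself. Let $C$ be one of its c-components, regarded as a set of variables of $G$.

Given a partition $\Pi$ of $C$, assign a different member to each part. Let $S_\Pi$ contain, for each $V\in C$, the copy of $V$ in the member assigned to its part. Call $\Pi$ *valid* if variables that share a personal source lie in the same part and $S_\Pi$ is intrinsic. A hedge for $S_\Pi$ consists of ancestors of $S_\Pi$, so unused members do not affect validity.

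**Lemma 14** *The effect is identifiable from $G^k$ if and only if every such $C$ has a valid partition with at most $k$ parts.*

**Proof** A cover must use exactly one copy of each variable of $C$, because different copies have different noise sources. Sources are renamed one-to-one, so variables that share a personal source must come from the same member. Conversely, under this condition, erasing member indices and substituting $\mathbf x,\mathbf y$ is a permitted substitution. Now apply Theorems 10 and 11. ∎

It is not always best to use many members. Separating a variable from its child introduces a second copy of that variable as a parent, which can create a hedge. The algorithm in Figure 3 starts with the finest possible partition and merges parts only when it must.

> function **split**$(G,C)$
> INPUT: a marked diagram $G$ and a connected set $C$.
> OUTPUT: a valid partition of $C$, or **FAIL**.
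>
> 1. Let $\Pi$ be the finest partition of $C$ that keeps together variables sharing a personal source.
> 2. If $S_\Pi$ is intrinsic, return $\Pi$. Otherwise find a hedge $T$ for it and pick $V^a\in T\setminus S_\Pi$.
> 3. If $V\notin C$, return **FAIL**. Otherwise merge the part assigned to member $a$ with the part containing $V$, and go to line 2.

*Figure 3: Distributing a c-component among the members of a family.*

**Theorem 15** *An effect is identifiable from families of some finite size if and only if **split** succeeds on each of its c-components. This can be decided in polynomial time. If any size suffices, then the number of variables of $G$ does.*

**Proof** Line 3 merges distinct parts, since $V^a\notin S_\Pi$. There are therefore fewer than $|C|$ merges, and any partition returned is valid. It remains to show that every valid partition $\Pi'$ is at all times a coarsening of $\Pi$, and that its existence rules out failure.

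Initially $\Pi'$ is a coarsening by definition. Suppose it is one when $T$ is found. Mapping each part of $\Pi$ to the part of $\Pi'$ that contains it induces a map $\varphi$ between the family networks. This map preserves arrows and the sharing of sources, and it sends $S_\Pi$ onto $S_{\Pi'}$. Thus $\varphi(T)$ is connected, and each of its members outside $S_{\Pi'}$ has a child in it. As $S_{\Pi'}$ is intrinsic, $\varphi(T)=S_{\Pi'}$. Hence $V\in C$, and the two parts merged on line 3 lie in one part of $\Pi'$. Lemma 14 completes the proof. ∎

Families are usually studied in order to control for what their members share. It is known from panel data that finitely many repetitions need not identify a population effect in this way (Chernozhukov et al., 2013). The next result shows that this limitation holds for every diagram, and that any gain requires both kinds of confounder.

**Corollary 16** *If all confounders are common, or all are personal, then families of any finite size identify exactly the effects that individuals do.*

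**Proof** If all are personal, only the one-part partition can be valid. Suppose all are common, and let $T$ be a hedge for $C$ in $G$. Fix any $\Pi$. Let $T'$ consist of the copies of members of $T$ that reach $S_\Pi$ by a directed path, possibly of length zero, through such copies. Each member of $T$ has a copy in $T'$. If $V\leftrightarrow W$ in $G$, every copy of $V$ shares a source with every copy of $W$. So $T'$ is connected, and it is a hedge for $S_\Pi$. ∎

When both kinds are present, the number of members needed can be any chromatic number.

**Theorem 17** *From any undirected graph $H$ one can construct, in polynomial time, a marked diagram and an effect that is identifiable from $G^k$ if and only if $H$ is $k$-colorable. In particular, for every $k$, some effect is identifiable from families of size $k+1$ but not from families of size $k$.*

**Proof** Let $H$ have vertices $1,\dots,n$. Take outcomes $Y_1,\dots,Y_n$ that all share one common source. For each edge $e=\{i,j\}$ with $i<j$, add a treatment $X_e$, an arrow $X_e\to Y_i$, and a personal confounder of $X_e$ and $Y_j$. Consider the effect of all treatments on all outcomes. Its only c-component is $C=\{Y_1,\dots,Y_n\}$, and no two of these variables share a personal source.

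If a partition places the two ends of $e$ in one member $a$, then $S_\Pi\cup\{X_e^a\}$ is a hedge. Suppose instead that $\Pi$ is a proper coloring. Outcomes have no children, so a hedge can add only variables $X_e^a$ with $Y_i^a\in S_\Pi$. The only bidirected neighbor of such a variable is $Y_j^a$, which is not in $S_\Pi$ and so is not in the hedge. No hedge exists. The valid partitions are thus the proper colorings, and Lemma 14 applies. ∎

The example of the introduction is the case in which $H$ is a single edge.

**Corollary 18** *Deciding identifiability from regular networks is NP-complete. It is NP-hard already for causal effects and observational data on families of three.*

**Proof** Hardness follows from Theorem 17 and the NP-completeness of 3-coloring (Garey et al., 1976). A certificate lists the block isomorphisms of line 3 and the covers of line 4. It can be checked in polynomial time by Lemmas 6 and 8. Any such certificate yields a correct formula by the proof of Theorem 10, and Theorem 11 shows that one exists for every identifiable query that reaches line 3. ∎

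Families also cut across the causal hierarchy. Let an unconfounded $X$ be the parent of $Y$ and $Z$, and let $Y$ and $Z$ share a common confounder. For $x\ne x'$, the query $P(y_x,z_{x'})$ is the simplest zig-zag of Shpitser and Pearl (2008), and no experiments on individuals identify it. Observations on pairs give it as $P(Y^1=y,Z^2=z\mid X^1=x,X^2=x')$.

Their other basic obstruction, the w-graph query $P(y_x,y'_{x'})$, behaves differently. A cover would need two variables with the same sources. So this query is not identifiable from any finite set of networks in which each variable has a source of its own.

## 5. Conclusions

We have given a complete identification method for networks assembled from shared mechanisms. It contains the classical problems as special cases. Apart from reducing the query, three operations suffice: extracting c-factors from the data, substituting into them, and cancelling isomorphic factors. These operations identify effects that have hedges, and counterfactuals that no experiment on individuals can reach. They also make the decision problem NP-complete.

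The completeness theorem assumes finitely many data networks, positive distributions, spare values, and that every variable of a data network other than its sources is recorded. Small fixed domains and infinitely large families both permit further identification. We have not characterized those cases, nor the case in which shared mechanisms produce unrecorded intermediate variables in the data.

## Appendix A.

We begin with the facts about intrinsic sets, then construct the coordinates, and finally relate them to covers and blocks. Only Lemma 24 uses the full strength of ampleness. Elsewhere it suffices that each sort have more spare values than any one network has variables of that sort.

**Proof of Lemma 6** (a) A c-component of $N$ has no connected proper superset. Now let $S$ and $W$ be as stated, let $C$ be a c-component of $S\setminus\{W\}$, and suppose $T$ is a hedge for $C$. Then $T\subseteq S$, since otherwise $S\cup T$ would be a hedge for $S$. Also $W\notin T$, since $W$ has no child in $S$. This contradicts the maximality of $C$.

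(b) Start with the c-component $T$ of $N$ that contains $S$. While some $W\in T\setminus S$ has no child in $T$, replace $T$ by the c-component of $T\setminus\{W\}$ that contains $S$. We end either at a hedge or at $S$. In the second case $S$ is intrinsic by (a).

(c) We follow the steps in (b), starting from $P^N$. All c-factors are at least $P^N(\mathbf v)$, and so are positive. If $W$ has no child in $T$, then $Q[T\setminus\{W\}]=\sum_wQ[T]$ by (3). In particular, $Q[T]$ yields $Q[T_i]$ for each initial segment $T_i=\{V_1,\dots,V_i\}$ of $T$ in a topological order. For a c-component $C$ of $T$, identity (2) gives the telescoping product

$$Q[C]=\prod_{V_i\in C}Q[T_i]/Q[T_{i-1}].\qquad∎$$

Fix a value $\bot$ in each sort. Call a pattern *plain* if it is consistent and has no output $\bot$.

**Lemma 19** *No nontrivial linear combination of the probabilities of pairwise non-isomorphic plain patterns vanishes on all models with finite state spaces.*

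**Proof** Suppose $\sum_p\lambda_p\langle p\rangle$ vanishes, with every $\lambda_p\ne0$. Let $q$ be a pattern in the sum with the fewest equations. Choose $k\geq1$ so that each pattern has at most $k$ sources of each type, and name the sources of each type by elements of $\{1,\dots,k\}$.

Give each type $\tau$ the states $1,\dots,k$, with probabilities $w_{\tau,i}$. Define the functions by reading $q$ as a table, and let them return $\bot$ at all arguments not listed. A realization of the sources is a family $\phi$ of maps $\phi_\tau$ from $\{1,\dots,k\}$ to itself. A plain pattern $p$ holds exactly when $\phi(p)\subseteq q$. Therefore

$$\sum_p\lambda_p\sum_{\phi:\ \phi(p)\subseteq q}\ \prod_{\tau,i}w_{\tau,\phi_\tau(i)}=0 .$$

The left side is homogeneous of degree $k$ in each vector $w_\tau$, and it vanishes when these are probability vectors. So it is the zero polynomial.

The coefficient of $\prod_{\tau,i}w_{\tau,i}$ comes from bijective $\phi$. For these, $|\phi(p)|=|p|\ge|q|$, so $\phi(p)\subseteq q$ forces $p$ to be isomorphic to $q$. The coefficient is thus a positive multiple of $\lambda_q$, a contradiction. ∎

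To fit the coordinates to the data, we let the omitted value vary from pattern to pattern. The *shape* of a pattern is its set of cells, up to renaming of sources. A *reference rule* chooses one value of each sort for each connected shape. A pattern is *basic* if it is connected and consistent, and none of its outputs is a reference value for its shape.

We give the probability of a basic pattern $p$ the *weight* $|p|$. We identify a monomial in these probabilities with the source-disjoint union of its patterns, so that a monomial also has a shape.

**Lemma 20** *For any reference rule, the probabilities of basic patterns, one from each isomorphism class, are algebraically independent and generate $R$. If $p$ is consistent and has $d$ equations, the monomials of $\langle p\rangle$ have weight at most $d$, and those of weight $d$ have the shape of $p$.*

**Proof** Let $R_d$ be the span of the probabilities of patterns with at most $d$ equations. By (2), $R_dR_e\subseteq R_{d+e}$, so $R=\bigcup_dR_d$.

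Let $p$ be consistent with $d$ equations. In each c-component, use (3) to eliminate the outputs that are reference values for that component's shape. This writes $\langle p\rangle$ as a signed sum of monomials with the shape of $p$, plus a member of $R_{d-1}$. By induction, the monomials of weight at most $d$ span $R_d$, and the expansion has the stated form.

For the constant rule $\bot$, the monomials correspond one-to-one to isomorphism classes of plain patterns. By Lemma 19, those of weight at most $d$ form a basis of $R_d$. This basis is finite.

For any other rule, the number of classes of basic patterns of each shape is the same. A bijection is given by exchanging the two reference values in the outputs only. So the monomials of weight at most $d$ form a spanning family with $\dim R_d$ members, which is a basis. As $d$ is arbitrary, the generators are algebraically independent. ∎

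Call a reference rule *adapted* if, for the shape of each measured pattern, no reference value occurs as an input. Such rules exist, because the variables of one data network cannot use up the spare values of any sort.

**Lemma 21** *Under an adapted rule, $R_{\mathcal D}$ is generated by the probabilities of the measured basic patterns.*

**Proof** Let $p=N[S,\mathbf v]$ with $S$ intrinsic. By regularity, $p$ is consistent and has $|S|$ distinct cells. We use induction on $|S|$, and then on the number of outputs that are reference values. If there are none, $p$ is basic.

Otherwise some $W\in S$ has a reference value $r$. Since $r$ is not an input of $p$, the variable $W$ has no child in $S$. Changing its value therefore leaves the shape unchanged, and (3) gives

$$Q^N[S](\mathbf v)=Q^N[S\setminus\{W\}](\mathbf v)-\sum_{a\ne r}Q^N[S](\mathbf v\text{ with }W=a).$$

By Lemma 6(a), the first term is a product over smaller measured patterns. The other terms come from measured patterns of the same shape with fewer reference outputs. ∎

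**Proof of Theorem 12** Apply Lemmas 20 and 21, and note that there are finitely many measured patterns up to isomorphism. ∎

We now turn algebraic independence into pairs of actual models. On a fixed frame, every member of $R$ is a polynomial in the state probabilities $w$. We omit one probability for each type, so that positive choices of $w$ form an open set.

**Lemma 22** *Let $\theta_1,\dots,\theta_m$ be distinct generators of $R$. There is a frame such that, in each of its extensions, the polynomials $\theta_i(w)$ are algebraically independent and all data distributions are positive at positive $w$.*

**Proof** For a frame $\Phi$, let $J(\Phi)$ be the ideal of polynomial relations among the $\theta_i(w)$. It is prime, being the kernel of a map into a polynomial ring. If $\Phi'$ extends $\Phi$, then $J(\Phi')\subseteq J(\Phi)$, as we see by giving the new states probability zero. Any two frames have a common extension, up to renaming states: take disjoint unions of the state spaces, and make the functions constant on mixed arguments.

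Chains of prime ideals in a polynomial ring in $m$ variables have bounded length. So we can choose $\Phi_0$ with $J(\Phi_0)$ minimal. Passing to common extensions shows that $J(\Phi_0)\subseteq J(\Phi)$ for every $\Phi$. A relation in $J(\Phi_0)$ thus holds in all finite models. By Lemmas 19 and 20, it is zero.

Finally, each pattern $N[\mathbf V,\mathbf v]$, where $\mathbf V$ is the set of all variables of $N\in\mathcal D$, is consistent by regularity. It is therefore realized in the frame obtained by reading it as a table. Extend $\Phi_0$ to contain these finitely many frames. ∎

**Proof of Theorem 13** We have $g=g'r$ and $h=h'r$ for some $r\in R$, so $g/h=g'/h'$ in every model with $h\ne0$. If $g',h'\in R_{\mathcal D}$, Lemma 6(c) computes this from the data.

Otherwise, use the generators of an adapted rule. Some unmeasured generator $\theta_1$ occurs in $g'$ or $h'$. Write $\partial$ for differentiation with respect to it. Then

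$$\Delta=h'\,\partial g'-g'\,\partial h'\ne0.$$

Indeed, if $\Delta=0$, coprimality gives $g'\mid\partial g'$ and $h'\mid\partial h'$, and comparing degrees shows that both derivatives vanish.

Let $\theta=(\theta_1,\dots,\theta_m)$ list all measured generators together with those occurring in $g$ or $h$. Take any extension of the frame from Lemma 22. By the Jacobian criterion for algebraic independence, the map $w\mapsto\theta(w)$ has rank $m$ outside a proper algebraic set. Also $(h\Delta)(\theta(w))$ is a nonzero polynomial in $w$. So almost every $w$ is positive, is a point of rank $m$, and has $h\Delta\ne0$.

At such a point, the implicit function theorem gives a curve $w(t)$ through $w$ with

$$\theta(w(t))=\theta(w)+(t,0,\dots,0).$$

For small $t$, these are models with positive data and $h\ne0$. Their data agree exactly, since the data lie in $R_{\mathcal D}$. The derivative of $g/h$ at $t=0$ is $\Delta/h'^2$, which is not zero. ∎

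It remains to translate the algebraic condition into a graphical one.

**Lemma 23** *Let $E$ be a union of blocks of one of the systems computed on lines 1 and 2 of **IDS**. If $[E]\in R_{\mathcal D}$, then every c-component of $E$ has a cover.*

**Proof** Let $E$ have $m$ equations. Let $\mathbf z^*$ give its variables distinct spare values, and choose a further spare value $\bot$ in each sort. Take an adapted rule that, in each sort, uses $\bot$ for every shape that does not have it as an input.

The $m$ cells of $E(\mathbf z^*)$ are distinct, and $\bot$ occurs nowhere in this pattern. Hence each $C(\mathbf z^*)$ is basic, and $\mu=\prod_C\langle C(\mathbf z^*)\rangle$ is a monomial of weight $m$.

We claim that $\mu$ has a positive coefficient in $[E]$. Suppose it occurs in $\langle E(\mathbf z)\rangle$. By Lemma 20, $E(\mathbf z)$ is consistent and has the shape of $E(\mathbf z^*)$. In particular, it has no input $\bot$. Every variable of $E$ occurs as an input, so $\mathbf z$ does not use $\bot$, and no output is $\bot$ either. Then $\langle E(\mathbf z)\rangle$ is itself a monomial, and it contributes $+1$. The assignment $\mathbf z^*$ does contribute, which proves the claim.

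If $[E]\in R_{\mathcal D}$, Lemmas 20 and 21 now show that each $C(\mathbf z^*)$ is measured. After renaming sources, $C(\mathbf z^*)=N[S,\mathbf v]$ with $S$ intrinsic. On both sides, replace each value $\mathbf z^*(Z)$ by the variable $Z$. These values are spare, so they are not written in the equations of $C$ or $N$. The left side becomes $C$, and the right side becomes a substitution instance of the equations of $S$. This is a cover. ∎

The last lemma shows that line 3 finds every possible cancellation.

**Lemma 24** *Let the domains be ample, and let $B,B'$ be blocks of the systems computed on lines 1 and 2 of **IDS**. Then $[B]$ is irreducible in $R$. If $[B]$ is a scalar multiple of $[B']$, the two blocks are isomorphic.*

**Proof** Use a constant reference rule, with $\bot$ spare in each sort. Call the other spare values *free*. Each sort has at least $L+4$ of them. Let $B$ have $m$ equations and $n$ variables. Its size is at most $L$, and so $m,n\le L$.

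*The leading part.* Take the part of $[B]$ of weight $m$, and set to zero all generators that have an input $\bot$. Every variable of $B$ is an input, so by Lemma 20 the result is

$$F_B=\sum_{\mathbf z}\langle B(\mathbf z)\rangle,$$

where $\mathbf z$ ranges over the assignments that avoid $\bot$ and leave the $m$ cells distinct. Each term is a monomial. Call $\mathbf z$ *generic* if it assigns distinct free values. Generic assignments occur in the sum, so $F_B\ne0$ and $[B]$ has weight exactly $m$.

For a monomial $\alpha$, let $\nu(\alpha)$ be the number of distinct free values in it. Its *pieces* are its classes of equations under the equivalence generated by having a common source or a common free value. Every monomial of $F_B$ has $\nu\le n$, with equality exactly when it comes from a generic assignment. Such a monomial has one piece, since $B$ is a block. It also determines $B$ up to isomorphism, by turning its free values back into variables.

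If $[B]$ and $[B']$ are proportional, then so are $F_B$ and $F_{B'}$. Comparing their monomials of largest $\nu$ proves the second assertion.

*Factors are symmetric.* Suppose $[B]$ is a product of two nonconstant polynomials. Taking their parts of highest weight and making the same specialization gives $F_B=gh$, where $g$ and $h$ are nonzero and homogeneous of positive weight.

For each sort, the alternating group on its free values permutes the remaining generators and fixes $F_B$. It therefore permutes, up to scalars, the at most $m$ irreducible factors of $F_B$. This group is simple and nonabelian, and its order exceeds $m!$. So it acts trivially on the set of factors. It then multiplies each factor by a character, which is also trivial. Hence $g$ and $h$ are invariant under all these groups.

The polynomial $F_B$ is also homogeneous when generators are graded by size. Thus $g$ and $h$ are homogeneous in size, and their sizes sum to at most $L$. In particular,

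$$\nu(\alpha)+\nu(\beta)\le L\quad\text{for all monomials $\alpha$ of $g$ and $\beta$ of $h$.}\tag{4}$$

The *profile* of a monomial is the multiset of its pieces, each taken up to renaming of sources and of free values within sorts. Two monomials with the same profile and $\nu\le L$ differ by a permutation of free values. This permutation can be made even in each sort by exchanging two unused values. So coefficients in $g$, and likewise in $h$, depend only on the profile.

*A disconnected monomial survives.* Order profiles first by $\nu$, and then lexicographically by the multiplicities of their pieces. This total order is compatible with addition of multisets. Choose monomials $\alpha$ of $g$ and $\beta$ of $h$ with the largest profiles. By (4) and invariance, we may choose them to have no free value in common.

Suppose $\alpha\beta=\alpha'\beta'$ for monomials $\alpha'$ of $g$ and $\beta'$ of $h$. Then

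$$\nu(\alpha)+\nu(\beta)=\nu(\alpha'\beta')\le\nu(\alpha')+\nu(\beta')\le\nu(\alpha)+\nu(\beta).$$

So $\alpha'$ and $\beta'$ have no free value in common, and their profiles add up to that of $\alpha\beta$. By maximality, they have the profiles of $\alpha$ and $\beta$ respectively. All contributions to the coefficient of $\alpha\beta$ in $gh$ are therefore equal and nonzero, and $\alpha\beta$ occurs in $F_B$.

No monomial of $gh$ has larger $\nu$, so $\nu(\alpha\beta)=n$. It follows that $\alpha\beta$ has one piece. But $\alpha$ and $\beta$ are nonempty and share neither sources nor free values, a contradiction. ∎

**Proof of Theorem 11** Consider $E_0$ and $E_1$ after line 3. By Lemma 8, the query equals $[E_1]/[E_0]$ in the fraction field of $R$. No block of one is isomorphic to a block of the other, so by Lemma 24 this fraction is in lowest terms. If $\delta$ is empty, then $[E_0]=1$ and Lemma 24 is not needed.

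If the query is identifiable, Theorem 13 gives $[E_0],[E_1]\in R_{\mathcal D}$. By Lemma 23, all their c-components have covers, so **IDS** does not fail. The last assertion of the theorem follows by combining this with Theorem 10. ∎

## References

E. Bareinboim and J. Pearl. Transportability from multiple environments with limited experiments: Completeness results. In *Advances in Neural Information Processing Systems*, 2014.

V. Chernozhukov, I. Fernández-Val, J. Hahn, and W. Newey. Average and quantile effects in nonseparable panel models. *Econometrica*, 81:535–580, 2013.

J. D. Correa, S. Lee, and E. Bareinboim. Nested counterfactual identification from arbitrary surrogate experiments. In *Advances in Neural Information Processing Systems*, 2021.

A. Ejaz and E. Bareinboim. Relational structural causal models. In *International Conference on Machine Learning*, 2026. arXiv:2606.14892.

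P. Erdős, L. Lovász, and J. Spencer. Strong independence of graphcopy functions. In *Graph Theory and Related Topics*, pages 165–172. Academic Press, 1979.

R. J. Evans. Margins of discrete Bayesian networks. *Annals of Statistics*, 46:2623–2656, 2018.

M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1:237–267, 1976.

Y. Huang and M. Valtorta. Pearl's calculus of intervention is complete. In *Uncertainty in Artificial Intelligence*, 2006.

E. Jahn, K. Karnik, and L. J. Schulman. Causal identification in time series models. In *Conference on Causal Learning and Reasoning*, 2025. arXiv:2504.20172.

Y. Kivva, E. Mokhtarian, J. Etesami, and N. Kiyavash. Revisiting the general identifiability problem. In *Uncertainty in Artificial Intelligence*, 2022.

S. Lee, J. D. Correa, and E. Bareinboim. General identifiability with arbitrary surrogate experiments. In *Uncertainty in Artificial Intelligence*, 2019.

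G. Nelson and D. C. Oppen. Fast decision procedures based on congruence closure. *Journal of the ACM*, 27:356–364, 1980.

M. Rabel and J. Runge. Symmetries and causality: Causal effect identification beyond IID data. arXiv:2609.03697, 2026.

T. S. Richardson, R. J. Evans, J. M. Robins, and I. Shpitser. Nested Markov properties for acyclic directed mixed graphs. *Annals of Statistics*, 51:334–361, 2023.

I. Shpitser and J. Pearl. Complete identification methods for the causal hierarchy. *Journal of Machine Learning Research*, 9:1941–1979, 2008.

J. Tian and J. Pearl. A general identification condition for causal effects. In *National Conference on Artificial Intelligence*, 2002.

E. N. Weinstein and D. M. Blei. Hierarchical causal models. arXiv:2401.05330, 2024.

E. Wolfe, R. W. Spekkens, and T. Fritz. The inflation technique for causal inference with latent variables. *Journal of Causal Inference*, 7(2), 2019.
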